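# The Price of Polynomial Time: Exactly How Much Honest Information Survives a Sybil Attack

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fake identities can cancel the information that honest raters give a recommender, even when they mislead no other rater. We determine how much of that information an efficient system can guarantee to keep. Suppose that $N$ identities rate $N^\alpha$ items, that each item receives at most a constant number $r$ of reports, and that honest raters post sequential Bayesian forecasts which the attacker cannot alter. For $\alpha>1$ with $2\alpha$ not an integer, we give a polynomial-time algorithm that asymptotically retains a fraction $1-\theta^2$ of the honest information under quadratic loss. Here $\theta$ is the least possible maximum of $|P(1)|,\dots,|P(r)|$ over polynomials of degree at most $2\alpha$ with $P(0)=1$. Under the sparse LPN assumption, no polynomial-time algorithm retains more against an informed attacker. The optimal fraction is asymptotic to $4\lfloor2\alpha\rfloor^2/r$ for large $r$, whereas an exponential-time algorithm retains everything.

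**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Security, Theory

**Keywords:** Recommender systems, sybil attacks, approximate degree, computational lower bounds

## 1. INTRODUCTION

A recommender that accepts ratings from anyone has two obligations. It should use what honest raters know, and it should limit the harm done by fake identities, or *sybils*. The Influence Limiter of Resnick and Sami [23] meets a version of both. It discards a bounded amount of information from each honest rater. It also bounds the sybils' *myopic* damage, which is the sum of the immediate changes in prediction error caused by their ratings.

The person receiving the recommendations cares about something stronger: how good are the predictions under attack, compared with what the honest ratings alone would have supported? Resnick and Sami point out that an attacker who misleads later raters escapes their accounting. There is also a gap when nobody is misled. A sybil can earn credit by announcing what an honest rater was about to say, and then spend that credit on other items. In this way one sybil can cancel essentially all of the honest information (Section 2.1).

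Exponential weighting over all possible sets of honest raters closes this gap, but takes exponential time. We ask how far the gap can be closed in polynomial time. Define
$$\theta_d(r)=\min\Big\{\max_{\ell\in\{1,\dots,r\}}|P(\ell)|\;:\;\deg P\le d,\ P(0)=1\Big\}.\tag{1}$$
Consider $N$ identities and $N^\alpha$ items with at most $r$ reports each. The constants $r$ and $\alpha>1$ are fixed, $2\alpha$ is not an integer, and $N\to\infty$. Honest raters post Bayesian forecasts in sequence. An attacker, who may know the target's opinions, inserts reports among them. We prove three things.

First, a polynomial-time algorithm retains the fraction
$$1-\theta_{\lfloor2\alpha\rfloor}(r)^2$$
of the honest information, however many of the identities are sybils.

Second, under the sparse LPN assumption, no polynomial-time algorithm retains a larger fraction. This holds even when 99% of the identities are honest and all reports on each item agree. The optimum is therefore a staircase that rises only when the number of items passes a half-integer power of $N$. For example, with $r=101$ it is about $14\%$ throughout the range $1<\alpha<3/2$.

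Finally, the optimum tends to zero like $1/r$. Under the same assumption, no efficient algorithm can promise even 1% of the honest information for all $r$, after a start-up cost that is a fixed polynomial in $N$. Retaining half of it takes $N^{\Theta(\sqrt r)}$ items.

The two bounds meet because they come from dual linear programs. A polynomial attaining (1) tells the algorithm how to discount each forecast, according to the number of honest raters who follow it. A dual solution tells the attacker how many reports each item should carry, and how accurate they should be.

Section 1.1 reviews earlier work. Section 2 defines the model, and Section 3 gives the algorithm. Section 4 constructs the attack, and Section 5 proves that it is optimal. Section 6 lists limitations and open questions.

### 1.1 Related Work

Resnick and Sami [24] followed [23] with a lower bound: limiting the damage of $n$ sybils to $c$ forces a system to discard $\Omega(\log(n/c))$ units of a genuine rater's information. That bound is unconditional and describes a start-up cost. Ours is computational and describes a constant fraction of all the information supplied over a polynomially long horizon.

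Kutty and Sami [20] study learning from sequential advice with honest and adversarial forecasters, using prediction markets. Our model is of the same kind. Van Roy and Yan [26], Yu *et al.* [28] and Christiano [9] prove manipulation-resistance in other models. These papers do not determine the fraction of information that efficient algorithms can retain.

Following the last honest rater resembles following the best ranking of sleeping experts, for which Kanade and Steinke [18] give evidence of hardness. It also resembles agnostic learning of disjunctions, which is hard under assumptions related to ours [12]. Those results give no exact ratio, and their instances need not contain Bayesian raters. Trade-offs between data and computation based on random constraint satisfaction appear in [11, 5].

Problem (1) is classical. It underlies approximate inclusion–exclusion [21] and the approximate degree of OR [22]. Polynomial approximation is a standard route to agnostic learning [17]. Its dual has been used for statistical-query lower bounds [10] and for constructing locally indistinguishable distributions [6]. We borrow this primal–dual plan. Our contribution is a discounting rule and an attack on Bayesian raters whose values agree exactly.

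Our learning subroutine is assembled from known ideas. For even degrees, it is a form of online matrix prediction [16, 8, 3], with a potential like that of [15]. For odd degrees, we adapt the Cauchy–Schwarz step and the heavy–light decomposition used by Abascal *et al.* [1] to refute semirandom XOR. Predictions are chosen in the manner of defensive forecasting [27]. We include proofs, but do not optimize the rate.

## 2. THE RATING PROCESS

There are $N$ identities. An unknown subset $H$ of them is honest, and the rest are sybils. Items $t=1,\dots,T$ arrive one at a time. For each item the system sees an ordered list of reports, each consisting of an identity and a forecast in $[-1,1]$. It makes a prediction $p_t\in[-1,1]$ and then learns the target's label $y_t\in\{-1,1\}$. Both labels are equally likely a priori.

An *environment* specifies $H$ and, independently for each item, a joint distribution of:

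- a list $\Lambda$ of $m\ge0$ distinct honest identities;
- their forecasts $x_1,\dots,x_m$;
- the label $y$.

We require that, conditional on $\Lambda$,
$$0=x_0,\ x_1,\ \dots,\ x_m,\ y\quad\text{is a martingale.}$$
This holds in the partial information model of [23], where $x_i$ is the ideal prediction after $i$ honest ratings. We let the list vary between items, as the Influence Limiter and its damage bound do.

An *attack* inserts sybil reports at arbitrary positions. It may depend on the history, the honest reports and the current label. It cannot delete, reorder or change honest reports. Each identity appears at most once on an item, and the resulting list has length at most $r$.

### 2.1 Measuring Performance: Retained Information

We use the loss $(y-p)^2$, which is four times the quadratic loss of [23]. The default prediction $0$ has loss $1$, so the system's total *gain* is
$$G=\sum_t\big[1-(y_t-p_t)^2\big]=\sum_t(2y_tp_t-p_t^2).$$
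The *honest information* $\mathcal I$ is the expected gain from predicting the last honest forecast $x_m$ on every item. One item contributes
$$\mathbb E\,x_m^2=\mathbb E\sum_{i=1}^m(x_i-x_{i-1})^2 .$$
Up to scaling, this is the sum of the raters' informativeness as defined in [23].

The shortfall $\mathcal I-\mathbb E\,G$ is the sum of two costs. The *information loss* is the shortfall when there is no attack. The *total damage* is the further drop in expected gain caused by the attack.

**Definition.** Fix $r$ and a rational $\alpha>1$, and let $T=\lceil N^\alpha\rceil$. An algorithm *retains the fraction $\rho$ at $(r,\alpha)$* if
$$\mathbb E\,G\ \ge\ \rho\,\mathcal I-o(T)\qquad(N\to\infty),$$
uniformly over all environments and attacks. The algorithm knows $r$, $N$ and $T$.

Without a time limit, the fraction $1$ can be retained. For each of the $2^N$ candidate honest sets, take an expert that predicts the last forecast from that set, or $0$ if there is none. Exponential weighting has regret $O(N)=o(T)$ against these experts under quadratic loss [7, Chapter 3].

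**Example.** The Influence Limiter retains no positive fraction, even for $r=2$. In our notation, a report $x$ from a rater with reputation $R$ moves the running prediction $\tilde p$ to $(1-\beta)\tilde p+\beta x$, where $\beta=\min(1,R)$. The reputation later changes by $\beta[(y-\tilde p)^2-(y-x)^2]/4$. Reputations start at $e^{-\lambda}$, with $\lambda=O(\log N)$.

Let one honest rater report the correct label on the first three items of each block of four. A sybil posts the same report just before her, and its reputation reaches $1$ after $O(\lambda)$ items. In every later block it also reports the wrong label on the fourth item. It then earns $3/4$ and loses $3/4$ per block, so it keeps full influence. The system gains $1+1+1-3=0$ per block, although the honest information is $3$ per block. The myopic bound of [23] is not violated, since the sybil is credited with the first three gains.

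### 2.2 The Extremal Problem

LEMMA 1. *(Duality) Let $d\ge1$ and $\theta=\theta_d(r)$. Then $\theta=0$ if and only if $r\le d$. If $r>d$, put $D=d+1$. Then:*

*(a) There are rationals $a_1,\dots,a_r$ and $b_D,\dots,b_r$ with $\sum a_\ell=1$, $\sum|a_\ell|=1/\theta$, and*
$$\sum_{\ell=1}^r a_\ell u^\ell+\sum_{\ell=D}^r b_\ell(1-u)^Du^{\ell-D}=1\quad\text{for all }u.\tag{2}$$

*(b) With $\Gamma=\cosh\big(2d\operatorname{artanh}(r^{-1/2})\big)$,*
$$\Big(1-\frac{d^4}{2(r-1)^2}\Big)\frac1\Gamma\ \le\ \theta\ \le\ \frac1\Gamma .$$
*In particular, $1-\theta^2=4d^2/r+O(r^{-2})$ for fixed $d$.*

PROOF. Problem (1) is a rational linear program, so its minimum is attained. A polynomial of degree at most $d$ with $P(0)=1$ can vanish on $1,\dots,r$ exactly when $r\le d$.

(a) On polynomials of degree at most $d$, normed by $\max_{\ell\in\{1,\dots,r\}}|P(\ell)|$, the functional $P\mapsto P(0)$ has norm $1/\theta$. Linear programming duality gives rationals $a_\ell$ with $\sum|a_\ell|=1/\theta$ and $\sum a_\ell P(\ell)=P(0)$ for all such $P$. Apply this to the falling factorials of degrees $0,\dots,d$. It shows that $A(u)=\sum a_\ell u^\ell$ has $A(1)=1$, and that its first $d$ derivatives vanish at $1$. So $(1-u)^D$ divides $1-A(u)$, which gives (2).

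(b) Let $C_d$ be the Chebyshev polynomial, so that $\Gamma=C_d\big(\frac{r+1}{r-1}\big)$. The polynomial $C_d\big(\frac{r+1-2\ell}{r-1}\big)/\Gamma$ proves the upper bound.

For the lower bound, let $P$ be optimal and let $M$ be the maximum of $|P|$ on the real interval $[1,r]$. We use two classical facts [25]. Chebyshev's extremal property gives $1=P(0)\le\Gamma M$. Markov's inequality, applied twice, gives $|P''|\le4d^4M/(r-1)^2$ on $[1,r]$. The maximum $M$ is attained either at an endpoint, or at a zero of $P'$ within $1/2$ of an integer. In both cases $M-\theta\le d^4M/(2(r-1)^2)$, and the bound follows. Finally, $\Gamma=1+2d^2/r+O(r^{-2})$. □

For $d=2$ and odd $r\ge3$, the three Chebyshev extrema fall on integers, so $\theta=1/\Gamma=(r-1)^2/(r^2+6r+1)$. Thus $1-\theta^2$ is about $0.72$, $0.14$ and $0.016$ for $r=11$, $101$ and $1001$.

## 3. THE DISCOUNTER ALGORITHM

Encode a candidate honest set by $v\in\{-1,1\}^N$, with $v_j=1$ for honest identities, and write $v_S=\prod_{j\in S}v_j$. The rule "follow the last honest rater" can have degree $r$ as a polynomial in $v$. We replace it by a rule of degree $d$, and then learn to predict as well as that rule.

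### 3.1 A Low-Degree Rule

Let $P$ attain (1). For an item with reports $(j_1,\hat x_1),\dots,(j_\ell,\hat x_\ell)$, define
$$f(v)=\sum_{k=1}^{\ell}\frac{1+v_{j_k}}2\;\hat x_k\,\big[P(n_k)-P(n_k+1)\big],\qquad n_k=\sum_{k'>k}\frac{1+v_{j_{k'}}}2 .\tag{3}$$
Here $n_k$ counts the supposedly honest reports after position $k$. The bracket has degree at most $d-1$ in $v$, so $f$ has degree at most $d$.

LEMMA 2. *(Discounting) If $v$ encodes the true honest set, then under every attack*
$$\mathbb E\sum_t\big[1-(y_t-f_t(v))^2\big]\ \ge\ \big(1-\theta_d(r)^2\big)\,\mathcal I .$$

PROOF. Fix an item and condition on its honest list. Let $\Delta_i=x_i-x_{i-1}$. The sybil reports drop out of (3), and summation by parts gives
$$f(v)=\sum_{i=1}^m x_i\big[P(m-i)-P(m-i+1)\big]=\sum_{i=1}^m\big[1-P(m-i+1)\big]\Delta_i .$$
By the martingale property, the $\Delta_i$ are orthogonal and $\mathbb E[y\Delta_i]=\mathbb E\Delta_i^2$. Hence
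$$\mathbb E\big[2yf(v)-f(v)^2\big]=\sum_{i=1}^m\big[1-P(m-i+1)^2\big]\,\mathbb E\Delta_i^2 .$$
Since $1\le m-i+1\le r$, each bracket is at least $1-\theta_d(r)^2$. □

### 3.2 Learning the Rule

We first show how to track quadratic forms.

LEMMA 3. *(Quadratic forms) In each of $T$ rounds, a symmetric $M\times M$ matrix $Q_t$ is revealed. The absolute values of its entries sum to at most $R$ in each row, and to at most $Y$ in total. A procedure outputs a real number $c_t$, and then any $e_t\in[-2,2]$ is revealed. There is a polynomial-time procedure such that, for all $z\in\{-1,1\}^M$,*
$$\sum_te_t\,(z^\top Q_tz-c_t)\ \le\ 4\sqrt{TRYM\ln(2M)}+4RM\ln(2M).$$

PROOF. Let $V_t$ be $R$ times the diagonal matrix of absolute row sums of $Q_t$. By Cauchy–Schwarz, $(Q_tx)_j^2\le R\sum_k|(Q_t)_{jk}|x_k^2$ for every vector $x$. Summing over $j$ gives $Q_t^2\preceq V_t$. Also $\|Q_t\|\le R$ and $\operatorname{Tr}V_t\le RY$. For $0<\eta\le1/(4R)$, set
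$$S_t=\sum_{s\le t}(\eta e_sQ_s-4\eta^2V_s),\qquad c_t=M\,\frac{\operatorname{Tr}(Q_t\exp S_{t-1})}{\operatorname{Tr}\exp S_{t-1}} .$$

Put $X=\eta e_tQ_t$. Then $\|X\|\le1/2$ and $S_t\preceq S_{t-1}+X-X^2$. We use monotonicity of the trace exponential, the Golden–Thompson inequality $\operatorname{Tr}\exp(A+B)\le\operatorname{Tr}(\exp A\exp B)$, and the bound $\exp(x-x^2)\le1+x$ for $|x|\le1/2$. Together they give
$$\operatorname{Tr}\exp S_t\le\operatorname{Tr}\big[(I+X)\exp S_{t-1}\big]=(1+\eta e_tc_t/M)\operatorname{Tr}\exp S_{t-1}.$$
Therefore
$$\frac{z^\top S_Tz}{M}\le\ln\operatorname{Tr}\exp S_T\le\ln M+\frac\eta M\sum_te_tc_t .$$
So the sum in the lemma is at most $4\eta TRY+M\ln(2M)/\eta$. Take $\eta$ to be the smaller of $1/(4R)$ and $\sqrt{M\ln(2M)/(4TRY)}$. □

LEMMA 4. *(Low-degree rules) Fix $d\ge2$, $K\ge 1$ and $\alpha=d/2+\sigma$ with $\sigma>0$. In each of $T=\lceil N^\alpha\rceil$ rounds, a multilinear polynomial $f_t$ of degree at most $d$ is revealed before the prediction is made. It has at most $K$ terms, with coefficients in $[-K,K]$. A deterministic polynomial-time algorithm guarantees, for all labels and all $v\in\{-1,1\}^N$,*
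$$\sum_t(y_t-p_t)^2\le\sum_t(y_t-f_t(v))^2+O(TN^{-\sigma/4}\log N).$$

PROOF. Let $e_t=y_t-p_t$, and set
$$\tau=\lceil N^\sigma\rceil,\qquad W=\lceil T/N\rceil,\qquad\mu=N^{1+\sigma/4}/T .$$
Let $\mathcal S$ be the family of sets of at most $\lfloor d/2\rfloor$ identities.

*Classifying terms.* Process the terms $\gamma v_S$ one at a time, as they arrive. If $|S|\le2\lfloor d/2\rfloor$, then $v_S=v_Av_B$ with $A,B\in\mathcal S$, and we call the term *direct*.

Otherwise $d$ is odd and $|S|=d$. Partition $S$ as $\{i\}\cup A\cup B$ with $|A|=|B|$. Call $i$ the *pivot* of the term, and call $\{i\}\cup A$ and $\{i\}\cup B$ its *faces*. The term is *light* unless one of its faces $U$ is *full*, meaning that $U$ is already a face of $\tau$ light terms. In that case we write $v_S=v_Uv_{S\setminus U}$ and call the term direct.

Every set is thus a face of at most $\tau$ light terms, and at most $2KT/\tau$ sets ever become full.

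*Direct terms.* Reserve one coordinate for each member of $\mathcal S$. Reserve $\lceil2KT/\tau\rceil$ more, to be assigned to sets as they become full. This makes $O(N^{d/2})$ coordinates. Let $z$ have entry $v_U$ in the coordinate of $U$, and entry $1$ in coordinates never assigned.

The direct terms of round $t$ sum to $z^\top Q_tz$, for a known symmetric matrix with $R,Y=O(1)$. Lemma 3 supplies numbers $c_t$ with
$$\sum_te_t\,z^\top Q_tz\le\sum_te_tc_t+O(TN^{-\sigma/2}\log N).\tag{4}$$

*Light terms.* If $d$ is even there are none, and we set $c_t'=0$. Suppose $d$ is odd. Group the light terms with each pivot, in order of arrival, into buckets of capacity $W$. There are at most $N+KT/W\le(K+1)N$ buckets. For a light term $u$, write $t(u)$, $\gamma_u$, $A_u$, $B_u$ for its round, coefficient and two sets. For a bucket $\mathcal B$, define
$$X_{\mathcal B}=\sum_{u\in\mathcal B}e_{t(u)}\gamma_u\,v_{A_u}v_{B_u}.$$
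The light terms contribute to $\sum_te_tf_t(v)$ at most
$$\sum_{\mathcal B}|X_{\mathcal B}|\le\frac{(K+1)N}{4\mu}+\mu\sum_{\mathcal B}X_{\mathcal B}^2 .\tag{5}$$

Expand the squares. Pairs of terms from the same round contribute $O(T)$. The other pairs contribute $\sum_te_th_t(v)$, where
$$h_t(v)=2\sum_{u,u'}e_{t(u')}\gamma_u\gamma_{u'}\,(v_{A_u}v_{A_{u'}})(v_{B_u}v_{B_{u'}}).$$
This sum is over pairs in a common bucket with $t(u')<t(u)=t$. Its coefficients are known before the prediction in round $t$.

Let $z'=(v_Fv_{F'})_{(F,F')\in\mathcal S^2}$, which has $O(N^{d-1})$ coordinates. Then $h_t=z'^\top Q'_tz'$, where the pair $(u,u')$ contributes to the entry $\big((A_u,A_{u'}),(B_u,B_{u'})\big)$ and its transpose. There are at most $KW$ pairs, so $Y=O(W)$. A pair contributes to row $(F,F')$ only if $F'$, together with the pivot of $u$, is a face of $u'$. At most $K\tau$ pairs do so, and hence $R=O(\tau)$.

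Lemma 3 now supplies numbers $c'_t$ with
$$\sum_{\mathcal B}X_{\mathcal B}^2-\sum_te_tc'_t\le O\Big(T+\sqrt{T\tau WN^{d-1}\log N}+\tau N^{d-1}\log N\Big)=O\big(T^2N^{-1-\sigma/2}\log N\big).\tag{6}$$

*Predicting.* Combining (4), (5) and (6),
$$\sum_te_tf_t(v)\le\sum_te_t(c_t+\mu c_t')+O(TN^{-\sigma/4}\log N).$$
Let $p_t$ be the point of $[-1,1]$ nearest to $c_t+\mu c'_t$. Then $e_t(c_t+\mu c'_t-p_t)\le0$ for either label, so
$$\sum_te_t(f_t(v)-p_t)\le O(TN^{-\sigma/4}\log N).$$
The lemma follows because $(y-p)^2-(y-f)^2\le2(y-p)(f-p)$. Computing $c_t+\mu c_t'$ to within $1/T$ takes polynomial time and adds only $O(1)$ to the bound. □

Figure 1 collects the steps.

```
Discounter(r, d, N, T)
  1. Find a polynomial P attaining (1).
     Start two copies of the procedure of Lemma 3.
  2. For each item t:
     a. Form f_t by (3) and expand it into multilinear terms.
     b. Classify each term as direct or light.
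     c. Pass Q_t and Q'_t to the two copies, obtaining c_t and c'_t.
     d. Predict the point p_t of [-1,1] nearest to c_t + mu * c'_t.
     e. When y_t arrives, pass e_t = y_t - p_t to both copies.
```
**Figure 1: The Discounter. The second copy is needed only for odd $d$.**

THEOREM 5. *(Guaranteed Retention) Let $r\ge1$, $d\ge2$ and $\alpha>d/2$. The Discounter runs in polynomial time and retains the fraction $1-\theta_d(r)^2$ at $(r,\alpha)$.*

PROOF. The polynomial (3) has at most $2^r$ multilinear terms, with coefficients bounded in terms of $r$ and $d$. Apply Lemma 4 with $v$ encoding $H$, take expectations, and use Lemma 2. □

**Remark:** Taking $v=(-1,\dots,-1)$ gives $f_t(v)=0$. So $G\ge-o(T)$ on every sequence of reports and labels, whether or not anyone is honest.

## 4. A CAMOUFLAGE ATTACK

Fix $d\ge2$ and $r>d$. Take $\theta$, $D$, $a_\ell$ and $b_\ell$ from Lemma 1, and set $b_\ell=0$ for $\ell<D$. Fix a prime $q$ and a rational $\varepsilon\in(0,1/2]$. Define a probability distribution on list lengths by
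$$\pi_\ell=(1-\varepsilon)\,\theta\,|a_\ell|+\varepsilon/r,\qquad\ell=1,\dots,r .$$
Choose a rational $\delta>0$ so small that
$$\delta\Big(1+\theta^2\,\frac{|a_\ell|+2q^D|b_\ell|}{\pi_\ell}\Big)\le1\quad\text{for all }\ell.\tag{7}$$
None of these constants depends on $N$.

There are $N=qn$ identities, namely the pairs $(i,h)\in\{1,\dots,n\}\times\mathbb F_q$. Given a secret $s\in\mathbb F_q^n$, the sybils are the pairs $(i,s_i)$. They form a fraction $1/q$ of all identities.

We first describe the items as the system sees them. Each item is generated independently, as follows.

1. Draw $\ell$ from $\pi$. Draw a list $L=((i_1,h_1),\dots,(i_\ell,h_\ell))$, where the $i_k$ are uniformly random and distinct, and the $h_k$ are independent and uniform.
2. Put $\chi_k=q-1$ if the $k$th identity is a sybil, and $\chi_k=-1$ otherwise. Put $\chi=\chi_1\cdots\chi_D$ if $\ell\ge D$, and $\chi=0$ otherwise. Draw $\xi\in\{-1,1\}$ with mean $\delta\psi$, where
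$$\psi=1-\theta^2\,\frac{a_\ell+b_\ell\,\chi}{\pi_\ell}.\tag{8}$$
3. Draw an independent uniform label $y$. Every identity on $L$ reports $x=\delta\,\xi\,y$.

Step 2 is possible by (7). The sign $\xi$ records whether the common report points the right way. Its mean depends on the list, so we must check that the honest raters really are Bayesian.

LEMMA 6. *(Camouflage) For every $s$, these items arise from an environment and an attack as defined in Section 2. The environment has $\mathcal I\ge(1-1/q)\,\delta^2T$.*

PROOF. Let $\Lambda$ be the honest sublist of $L$, and let $m$ be its length. Given $\ell$, the positions hold sybils independently with probability $1/q$. Let $m_k$ be the indicator that position $k$ is honest. For an indeterminate $\zeta$, put $u=1/q+(1-1/q)\zeta$. Then
$$\mathbb E\,\zeta^{m_k}=u,\qquad\mathbb E\big[\chi_k\zeta^{m_k}\big]=(1-1/q)(1-\zeta)=1-u .$$
By (8) and (2),
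$$\mathbb E\big[(1-\psi)\zeta^m\big]=\theta^2\Big(\sum_{\ell=1}^r a_\ell u^\ell+\sum_{\ell=D}^r b_\ell(1-u)^Du^{\ell-D}\Big)=\theta^2 .$$
The right side does not depend on $\zeta$. Comparing coefficients gives $\mathbb E[\psi\mid m]=1$ for every $m\ge1$.

Now condition on $\ell$ and the set of honest positions, which together determine $\psi$ and $m$. The list $\Lambda$ is then uniform over ordered $m$-tuples of honest identities with distinct first coordinates. So $\Lambda$ and $\psi$ are independent given $m$. It follows that
$$\mathbb E[\xi\mid\Lambda]=\delta\quad\text{whenever }\Lambda\text{ is nonempty.}$$

The sign $\xi y$ is uniform and independent of $(L,\xi)$, and $y=\xi\cdot(\xi y)$. Hence, for nonempty $\Lambda$, we have $\mathbb E[x\mid\Lambda]=0$ and $\mathbb E[y\mid\Lambda,x]=x$. So $0,x,\dots,x,y$ is a martingale given $\Lambda$. For empty $\Lambda$ we have $\mathbb E[y\mid\Lambda]=0$. Deleting the sybils therefore leaves a valid environment, with
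$$\mathcal I=\delta^2T\,\Pr[m\ge1]\ge(1-1/q)\,\delta^2T .$$

The attacker sees the honest reports and $y$, and draws $(L,x)$ from its conditional distribution. This only inserts sybil reports, and it yields the required joint distribution. □

**Remark:** The environment is simple. Each item has one noisy signal, correct with probability $(1+\delta)/2$, and every honest rater who views the item reports the resulting posterior. The attack is also cheap. It draws the length and the sybil positions from a table of constant size, along with $\xi$ if there is no honest report. It then fills those positions with random sybils whose first coordinates are unused.

**Remark:** The product $\chi$ has mean zero given the identities in any $d$ positions. So the expected joint track record of any $d$ identities does not depend on $s$. The next section turns this symmetry into a lower bound for all efficient algorithms.

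## 5. BOUNDING THE RETAINED INFORMATION

### 5.1 The Hardness Assumption

Since exponential time suffices to retain everything, the lower bound must be computational. We base it on sparse learning parity with noise (LPN).

A *sample* consists of uniformly random distinct indices $i_1,\dots,i_D\in\{1,\dots,n\}$, independent uniform nonzero coefficients $c_1,\dots,c_D\in\mathbb F_q$, and a value $w\in\mathbb F_q$. There are two cases.

- In the *planted* case, all samples share a uniform secret $s\in\mathbb F_q^n$. Independently for each sample, $w=\sum_kc_ks_{i_k}$ with probability $1/2$, and otherwise $w$ is uniform.
- In the *null* case, every $w$ is independent and uniform.

**Assumption (Sparse LPN).** *For every fixed prime $q$, integer $D\ge3$ and $\beta<D/2$, no randomized polynomial-time algorithm given $\lceil n^\beta\rceil$ samples distinguishes the two cases with advantage at least a positive constant for all large $n$.*

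For $q=2$ this is the usual noisy XOR conjecture, which goes back to Feige [14] and Alekhnovich [2]. Versions over larger fields are used in cryptography [13]. The threshold $n^{D/2}$ is supported by sum-of-squares lower bounds [19] and low-degree lower bounds [4, Appendix A]. Because noise can be added to samples, hardness at any smaller noise rate implies the version stated here.

### 5.2 Analyzing the Attack

LEMMA 7. *(Simulation) A polynomial-time procedure, which does not know $s$, converts $T$ samples into $T$ items with the following properties.*

*(a) In the planted case, the items are distributed as in Section 4 with secret $s$.*

*(b) In the null case, every prediction algorithm has $\mathbb E\,G\le(1-\theta^2+2\varepsilon)\,\delta^2T$.*

PROOF. Use a fresh sample for each item. Draw $\ell$ and $L$ as in step 1, except that if $\ell\ge D$, the indices $i_1,\dots,i_D$ are taken from the sample. In that case put
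$$\hat\chi=2(q-1)^{D-1}\Big(q\cdot\mathbf 1\Big[\sum_{k=1}^Dc_kh_k=w\Big]-1\Big).$$
If $\ell<D$, put $\hat\chi=0$. Carry out steps 2 and 3 with $\hat\chi$ in place of $\chi$. This is possible by (7), since $|\hat\chi|\le2q^D$. The coefficients $c_k$ and the value $w$ are then discarded.

(a) Expression (8) is affine in $\chi$, so it suffices to show that $\mathbb E[\hat\chi\mid s,L]=\chi$ when $\ell\ge D$. A uniform $w$ gives $\hat\chi$ mean zero. With probability $1/2$, we have instead $w=\sum_kc_ks_{i_k}$. Let $\omega$ be a primitive $q$th root of unity. Then
$$q\cdot\mathbf 1\Big[\sum_kc_kh_k=w\Big]-1=\sum_{g\in\mathbb F_q\setminus\{0\}}\ \prod_{k=1}^D\omega^{\,g\,c_k(h_k-s_{i_k})}.$$
Averaged over $c_k$, the $k$th factor is $1$ if $h_k=s_{i_k}$, and $-1/(q-1)$ otherwise. In both cases it equals $\chi_k/(q-1)$. So the displayed quantity has mean $(q-1)^{1-D}\chi$. Multiplying by $\frac12\cdot2(q-1)^{D-1}$ gives $\chi$.

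(b) The items are now independent, and $\mathbb E[\hat\chi\mid L]=0$. Since $\xi y$ is independent of $(L,\xi)$,
$$\mathbb E[y\mid L,x]=(1-\theta^2a_\ell/\pi_\ell)\,x .$$
The expected gain of any prediction is at most the square of this conditional mean. So the expected gain per item is at most
$$\delta^2\sum_\ell\pi_\ell\Big(1-\frac{\theta^2a_\ell}{\pi_\ell}\Big)^2=\delta^2\Big(1-2\theta^2+\theta^4\sum_\ell\frac{a_\ell^2}{\pi_\ell}\Big),$$
where we used $\sum a_\ell=1$. By the choice of $\pi$,
$$\sum_\ell\frac{a_\ell^2}{\pi_\ell}\le\frac{\sum_\ell|a_\ell|}{(1-\varepsilon)\theta}=\frac1{(1-\varepsilon)\theta^2}.$$
The claim follows from $1/(1-\varepsilon)\le1+2\varepsilon$ and $\theta\le1$. □

THEOREM 8. *(Limited Retention) Assume Sparse LPN. Let $d\ge2$, $r>d$ and $1<\alpha<(d+1)/2$. No randomized polynomial-time algorithm retains a fraction $\rho>1-\theta_d(r)^2$ at $(r,\alpha)$. This holds even if all reports on each item are identical and the sybils form an arbitrarily small constant fraction of the identities.*

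PROOF. Suppose some algorithm retains such a $\rho$. Choose $q$ large and $\varepsilon$ small enough that
$$\gamma=\rho\,(1-1/q)-(1-\theta^2+2\varepsilon)>0 ,$$
and that $1/q$ is below the permitted fraction of sybils. Choose $\beta$ with $\alpha<\beta<D/2$. For large $n$ we have $T=\lceil(qn)^\alpha\rceil\le n^\beta$.

Convert $T$ samples into items by Lemma 7, and run the algorithm on them. Its gain satisfies $-3T\le G\le T$. Answer "planted" with probability $(G+3T)/(4T)$.

In the planted case, Lemmas 6 and 7(a) give $\mathbb E\,G\ge\rho(1-1/q)\delta^2T-o(T)$. In the null case, Lemma 7(b) applies. The distinguishing advantage is therefore at least $\gamma\delta^2/4-o(1)$, contradicting the assumption. □

**Remark:** The attacker does not need to know the label. It suffices to have a hint $y'$ with $y=\nu y'$, where $\nu$ is an independent sign with any fixed rational mean $\kappa>0$. In step 3, draw $y'$ uniformly and let the common report be $\kappa\delta\xi y'$. The formulas for $\mathbb E[y\mid\Lambda,x]$ and $\mathbb E[y\mid L,x]$ are unchanged. Both $\mathcal I$ and the bound of Lemma 7(b) are multiplied by $\kappa^2$.

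**Remark:** The theorem also holds when raters always appear in one fixed order, with only their participation varying. All reports on an item agree, so each list can be sorted before it is shown.

We can now state the main result.

THEOREM 9. *(Exact Threshold) Assume Sparse LPN. Let $r\ge1$, and let $\alpha>1$ be rational with $2\alpha$ not an integer. The largest fraction that a polynomial-time algorithm can retain at $(r,\alpha)$ is exactly*
$$1-\theta_{\lfloor2\alpha\rfloor}(r)^2 .$$
*It equals $1$ if and only if $\alpha>r/2$. For fixed $\alpha$, it is $4\lfloor2\alpha\rfloor^2/r+O(r^{-2})$.*

PROOF. Let $d=\lfloor2\alpha\rfloor$, so that $d\ge2$ and $d/2<\alpha<(d+1)/2$. Theorem 5 attains the fraction. If $r>d$, Theorem 8 shows that it is optimal. If $r\le d$, the fraction is $1$. This cannot be exceeded, since a perfect rater on every item gives $\mathcal I=T\ge G$. The last two statements follow from Lemma 1. □

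By Lemma 1(b), the exponent $\alpha$ at which this fraction reaches $1/2$ is $\Theta(\sqrt r)$.

COROLLARY 10. *(No Constant Fraction) Assume Sparse LPN for $q=2$ only, and fix $\rho,k,\epsilon>0$. For all sufficiently large $r$, no polynomial-time algorithm guarantees*
$$\mathbb E\,G\ge\rho\,\mathcal I-O(N^kT^{1-\epsilon})$$
*for all $N$, $T$, environments and attacks.*

PROOF. Choose a rational $\alpha>\max(1,k/\epsilon)$ with $2\alpha$ not an integer. Such an algorithm retains $\rho$ at $(r,\alpha)$. For $r>2\alpha$, the proof of Theorem 8 with $q=2$ shows that $\rho\le2\big(1-\theta_{\lfloor2\alpha\rfloor}(r)^2\big)$. This bound tends to $0$ as $r$ grows. □

## 6. CONCLUSION AND FUTURE WORK

The Influence Limiter shows that myopic damage and information loss can both be bounded cheaply. We have determined, under Sparse LPN, how far that guarantee extends when total damage is counted. With $N^\alpha$ items and $2\alpha$ not an integer, the two costs together must consume a fraction $\theta_{\lfloor2\alpha\rfloor}(r)^2$ of the honest information in the worst case. The Discounter asymptotically loses no more.

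Several questions remain. Our results do not settle the transition when $2\alpha$ is an integer. The Discounter assumes that sybils cannot alter honest forecasts. Its additive error is $o(T)$ rather than constant, and we prove no incentive property for it.

Our hard instances use weak honest signals, with $\delta$ a small constant depending on $r$, $d$, $q$ and $\varepsilon$. They also use an attacker who knows something about the target that the honest raters do not. We leave open the optimal fraction when honest signals are promised to be strong, and when the attacker knows only the honest reports.
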